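# Vanishing Client Drift Personalizes On-Policy Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning, the agents' parameters drift apart between synchronizations. This drift is proportional to the step-size, so existing analyses treat it as an error that eventually disappears. We show that its effect need not disappear. We study tabular FedSARSA with $K$ local steps, optimistic initialization and $\varepsilon$-greedy policy improvement, an operator that existing guarantees exclude. As the step-size decays, the local tables reach consensus while the agents keep following different policies. The shared table settles near ties between the agents' optimal actions, and each agent's vanishing drift breaks those ties in its own favor. We prove that the long-run regret per step is at most $\omega+O(K^{-1/2}+\varepsilon)$, provided that a quantity $\omega$ measuring disagreement about optimal *values* is small. This quantity can be zero even when the agents disagree about every optimal *action*, in which case a shared policy can suffer constant regret. Both $\omega$ and $K^{-1/2}$ are tight. We also identify what the server learns: the value of a zero-sum Markov game, which can be far from the value of the averaged environment. A slower finite-time bound holds for arbitrary finite MDPs.

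## 1 Introduction

In federated reinforcement learning (FRL), $N$ agents explore their own environments and a server periodically averages their parameters. Zhang, Wang, Mitra and Anderson (2024) introduced the on-policy method FedSARSA. They proved that it approaches the fixed point of the *central MDP*, the average of the agents' Markov decision processes (MDPs), up to an error proportional to the heterogeneity of rewards and transitions. Their goal is one policy that serves every agent.

Consider two fleets of vehicles, one driving on the left and one on the right, whose tasks coincide once the two steering actions are exchanged. Each situation is equally valuable to both fleets, but no common policy suits both. Averaging their Q-tables appears hopeless. We show that FedSARSA nevertheless lets both fleets act nearly optimally, although it overwrites all their parameters every $K$ steps.

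The cause is that FedSARSA agents improve their policies *between* synchronizations. For a Lipschitz policy improvement operator, this is a higher-order effect. For the greedy operator, which Zhang et al. simulate but do not analyze, it changes the limit. Three obstacles stand in the way of an analysis.

- *No common behavior policy.* Arbitrarily close tables can have different greedy policies. A bound on client drift therefore says nothing about the difference between the agents' updates.
- *No averaged fixed point.* The limit need not be a root of the averaged update under any common policy.
- *Conflicting updates.* An action that one agent needs is marked down by the agents for which it is bad, and these may be a large majority.

**Table 1.** Analyses of FedSARSA with vanishing step-sizes. The first two allow linear function approximation, whereas ours is tabular. The $\Omega(1)$ entries follow from Proposition 1.

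| Work | Policy operator | Local improvement | Server approaches | Regret when optimal actions conflict |
|---|---|---|---|---|
| Zhang et al. (2024) | Lipschitz | Yes | Ball around the central fixed point | $\Omega(1)$ |
| Mangold et al. (2025) | Lipschitz | No | Root of the averaged update | $\Omega(1)$ |
| **This work** | Near-greedy | Yes | Ball around a min–max value | $\omega+O(K^{-1/2}+\varepsilon)$ |

The question of this paper is the following.

> *If the agents' parameters reach consensus, must their behavior reach consensus too? If not, what does the federation learn?*

Our contributions are as follows.

- *Heterogeneity in values.* We introduce a measure $\omega$ that is bounded by the usual heterogeneity levels and is unchanged when each agent relabels its actions (Theorem 1).
- *Personalization without private parameters.* We bound each agent's loss against its own optimum, on average over agents. One bound holds for arbitrary MDPs (Corollary 2.1), and a sharper one holds for all time (Corollary 2.2). Neither previously analyzed version of FedSARSA can achieve them (Proposition 1).
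- *The limit and the exact order.* The server's values approach the solution of a min–max Bellman equation, up to $O(K^{-1/2}+\varepsilon)$ (Theorem 3). The terms $\omega$ and $K^{-1/2}$ cannot be improved for this algorithm (Theorem 4).

## 2 Related Work

**Federated reinforcement learning.** Jin et al. (2022) and Wang et al. (2024) show that synchronous federated Q-iteration and Q-learning target the central MDP. Zhu et al. (2025) find the root of an averaged smooth operator under Markovian sampling. Mangold et al. (2025) identify the limit of FedSARSA when the policy is frozen within each round. Like Zhang et al. (2024), they need a small Lipschitz constant. In these works, a fixed $K$ does not change the target as the step-size vanishes.

**Personalization.** Explicitly personalized methods keep agent-specific estimates and can achieve linear speedups (Labbi et al., 2026; Woo et al., 2026). Federated averaging is also related to meta-learning (Jiang et al., 2019; Charles and Konečný, 2021), and Beikmohammadi et al. (2026) meta-learn an initialization for FRL. In these smooth settings, the adaptation obtained from $K$ steps vanishes with the step-size. In ours it does not.

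**Greedy learning and ties.** Greedy Q-learning can slide along ties under function approximation (Gopalan and Thoppe, 2022) and in games (Wunder et al., 2010; Banchio and Mantegazza, 2023). The closest phenomenon is the limiting indifference caused by pooling heterogeneous observations in one table (Jehiel and Satpathy, 2024; Satpathy, 2026). There the learner provably cannot beat the best policy its table represents, whereas here the agents do.

Two of our ingredients have earlier sources. Optimistic initialization was analyzed by Even-Dar and Mansour (2001). Within a round, our agents behave like the cumulative satisficers of Gilboa and Schmeidler (1996) and Tamatsukuri and Takahashi (2019), with the shared table supplying the aspiration level.

## 3 Preliminaries

### 3.1 Markov Decision Processes and Regret

Agent $i\in[N]$ faces a finite MDP $(\mathcal S,\mathcal A,r^i,P^i,\gamma)$ with $r^i\in[0,R]$ and $\gamma\in(0,1)$. Put $H=R/(1-\gamma)$. The heterogeneity levels of Zhang et al. (2024) are
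$$\epsilon_p=\max_{i,j,s,a}\|P^i(\cdot|s,a)-P^j(\cdot|s,a)\|_1,\qquad \epsilon_r=\max_{i,j}\|r^i-r^j\|_\infty/R.$$

Let $\mathcal T^iV(s)=\max_a\{r^i(s,a)+\gamma P^iV(s,a)\}$. Write $V^i_*$ and $Q^i_*$ for the optimal values, and $g^i(s,a)=V^i_*(s)-Q^i_*(s,a)\in[0,H]$ for the gap. We score each agent against its own optimum:
$$\mathrm{Reg}(T)=\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}g^i(s^i_t,a^i_t).$$

The next two assumptions are used only where stated.

**Assumption 1 (Reachability).** There is an integer $\tau$ such that, for every agent, state $s$, initial state-action pair and history-dependent policy, $\mathbb E\min\{t\ge1:s_t=s\}\le\tau$.

This holds whenever every deterministic stationary policy induces an irreducible chain (Appendix B).

**Assumption 2 (Unique optimal actions).** Each agent has a unique optimal action at each state. All other actions have gap at least $\Delta\in(0,H]$.

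Under Assumption 2, let $p\ge1/N$ be the smallest nonzero fraction of agents for which a given action is optimal at a given state.

### 3.2 The Min–Max Bellman Equation

The operator $\min_i\mathcal T^i$ is a $\gamma$-contraction of $[0,H]^{\mathcal S}$. Its fixed point $W$ solves
$$W(s)=\min_{i\in[N]}\ \max_{a\in\mathcal A}\ \{r^i(s,a)+\gamma P^iW(s,a)\}.\tag{1}$$
This is the value of a stochastic game (Shapley, 1953). At every step an adversary selects an environment, and the controller sees the selection before acting.

**Definition 1 (Value heterogeneity).** $\omega=\max_{i,s}\{\mathcal T^iW(s)-W(s)\}$.

Put $A^i(s,a)=r^i(s,a)+\gamma P^iW(s,a)-W(s)$ and fix a maximizer $b^i(s)$ of $A^i(s,\cdot)$. Then $0\le A^i(s,b^i(s))\le\omega$. We call $b^i(s)$ the *preferred action* of agent $i$, and write $\mathcal B(s)=\{b^i(s):i\in[N]\}$.

## 4 Algorithm

We use tabular FedSARSA, started at $\bar\theta_0\equiv H$. Round $n$ has a deterministic step-size $\alpha_n$, with $0<\alpha_{n+1}\le\alpha_n\le K^{-2}$.

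**Local update.** Agent $i$ starts round $n$ with $\theta^i_0=\bar\theta_n$ and with the last state-action pair of its previous round. For $k=0,\dots,K-1$, it draws $s^i_{k+1}\sim P^i(\cdot|s^i_k,a^i_k)$ and $a^i_{k+1}\sim\Gamma_n(\theta^i_k)(\cdot|s^i_{k+1})$. It then adds $\alpha_n\delta^i_k$ to entry $(s^i_k,a^i_k)$, where
$$\delta^i_k=r^i(s^i_k,a^i_k)+\gamma\theta^i_k(s^i_{k+1},a^i_{k+1})-\theta^i_k(s^i_k,a^i_k).$$

**Policy improvement.** We replace the Lipschitz condition on the operator $\Gamma_n$ by the following.

**Assumption 3 (Near-greedy improvement).** For all $n,\theta,s$, the distribution $\Gamma_n(\theta)(\cdot|s)$ gives probability at most $\varepsilon$ to the set $\{a:\theta(s,a)<\max_b\theta(s,b)-\alpha_nH\}$.

This covers the greedy and $\varepsilon$-greedy operators with any tie-breaking rule. It also covers softmax with inverse temperature at least $\log(|\mathcal A|/\varepsilon)/(\alpha_nH)$.

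**Server side aggregation.** The server sets $\bar\theta_{n+1}=\frac1N\sum_i\theta^i_K$. All entries stay in $[0,H]$, so no projection is needed and $|\delta^i_k|\le H$. The client drift thus satisfies
$$\|\theta^i_k-\bar\theta_n\|_1\le k\alpha_nH.\tag{2}$$

## 5 Analysis

We first compare $\omega$ with the usual heterogeneity levels and quantify the cost of a shared policy. We then give the regret bounds, the limit and the lower bounds.

### 5.1 Near Optimality under Value Heterogeneity

**Theorem 1 (Bounds on the min–max value).** For every $i$,
$$W\le V^i_*\le W+\frac{\omega}{1-\gamma},\qquad\text{and}\qquad\omega\le R\epsilon_r+\frac{\gamma H\epsilon_p}{2}.$$
Moreover, $\omega=0$ if and only if all the $V^i_*$ coincide. Neither $W$ nor $\omega$ changes if each agent permutes its actions at each state.

The driving example has $\omega=0$, and it can have the largest possible value $\epsilon_p=2$. A shared policy gains nothing from a small $\omega$.

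**Proposition 1 (Cost of a shared policy).** Let Assumption 2 hold. Suppose two agents have different optimal actions at a state $s^\circ$, and $P^i(s^\circ|s,a)\ge\nu>0$ for all $i,s,a$. If each map $\theta\mapsto\Gamma_m(\theta)(a|s)$ is $L_m$-Lipschitz in the Euclidean norm, then for $T=nK$,
$$\mathbb E\,\mathrm{Reg}(T)\ge\nu\Delta\Big(p-\frac{(K-1)H}{n}\sum_{m<n}L_m\alpha_m\Big)-\frac HT.$$
If $K=1$, or if all actions are drawn from $\Gamma_m(\bar\theta_m)$, the bound holds for arbitrary operators with the sum deleted.

### 5.2 Finite-Time Regret

Let $V_n(s)=\max_a\bar\theta_n(s,a)$, $\Theta_n=\sum_{s,a}\bar\theta_n(s,a)$ and
$$\zeta=K^{-1/2}+\varepsilon.$$
The central quantity is the *deficit* of the preferred actions,
$$D_n=\max_{s,\ b\in\mathcal B(s)}\big(W(s)-\bar\theta_n(s,b)\big)_+.$$
Let $c^i_k(s,a)$ count agent $i$'s plays of $(s,a)$ in the first $k$ steps of round $n$, and set
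$$G_n=\min_{s,\ b\in\mathcal B(s)}\frac1N\sum_{i:\,b^i(s)=b}c^i_K(s,b),$$
$$X_n=\frac1{NK}\sum_{i,\,k<K}g^i(s^i_k,a^i_k),\qquad U_n=\frac1{NK}\sum_{i,\,k<K}(V^i_*-V_n)(s^i_k).$$
Thus $X_n$ is the regret of round $n$. We write $\mathbb E_n$ for expectation given the history at the start of that round.

**Theorem 2 (One-round progress).** Under Assumption 3, there are random variables $Z_n\in[0,13HK]$, determined by the end of round $n$, such that $\mathbb E_nZ_n\le7HK\zeta$ and
$$D_{n+1}\le\big(1-\alpha_n(1-\gamma)G_n\big)D_n+\alpha_nZ_n.\tag{3}$$
Furthermore, $(1-\gamma)U_n\le\omega+(1-\gamma)D_n$, and
$$\Big|\mathbb E_n\Big[X_n+\frac{\Theta_{n+1}-\Theta_n}{\alpha_nK}-(1-\gamma)U_n\Big]\Big|\le8H\Big(\frac1K+\varepsilon\Big).\tag{4}$$

Inequality (3) contains no heterogeneity term, however different the MDPs are. We apply it with two step-size schedules.

**Corollary 2.1 (Constant step-size, arbitrary MDPs).** Let Assumption 3 hold. Take $T=nK$ and $\alpha_m\equiv T^{-1}\sqrt{|\mathcal S||\mathcal A|/((1-\gamma)\zeta)}$, with $T$ large enough that this is at most $K^{-2}$. Then
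$$\mathbb E\,\mathrm{Reg}(T)\le\omega+8H\zeta+8R\sqrt{\frac{|\mathcal S||\mathcal A|\,\zeta}{1-\gamma}}.$$

For the second schedule, define
$$\lambda=\frac{p}{16\tau},\qquad C=\frac2\lambda\Big(\frac{2|\mathcal S||\mathcal A|H}{\Delta}+\frac1{1-\gamma}\Big),\qquad\kappa=K^2\sum_n\alpha_n^2.$$

**Corollary 2.2 (Decaying step-size).** Let Assumptions 1–3 hold, with $\kappa<\infty$, $n\alpha_n\to\infty$ and
$$\omega\le\Delta\min\Big\{\frac\lambda8,\frac{1-\gamma}2\Big\},\qquad\zeta\le\frac{\lambda\Delta}{360HC}.\tag{5}$$
There is an event $\mathcal E$ of probability at least $1-4e^{-\zeta^2/(338\kappa)}$ on which
$$\sup_nD_n\le45HC\zeta,\qquad\limsup_{T\to\infty}\mathrm{Reg}(T)\le\omega+49RC\zeta.$$
For each $T=nK$ and $\delta\in(0,1)$, the following holds on $\mathcal E$ outside an event of probability at most $\delta$:
$$\mathrm{Reg}(T)\le\omega+49RC\zeta+\frac{|\mathcal S||\mathcal A|H}{\alpha_{n-1}T}+3H\sqrt{\frac{K\log(1/\delta)}{2T}}.$$

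For example, $\alpha_n=\alpha_0(n+1)^{-2/3}$ is admissible, and then $\mathbb P(\mathcal E)\to1$ as $\alpha_0\to0$.

**Consensus of parameters without consensus of behavior.** In Corollary 2.2, $K$ is fixed and the drift (2) tends to zero. Yet the long-run fraction of steps on which agents miss their own optimal actions is at most $(\omega+49RC\zeta)/\Delta$.

**The role of smoothness.** Proposition 1 rules out this behavior when $L_n\alpha_n\to0$. Assumption 3 admits softmax operators with $L_n\alpha_n$ bounded. For fixed $K$, the change therefore occurs at Lipschitz constants of order $1/\alpha_n$.

### 5.3 The Limit and Matching Lower Bounds

**Theorem 3 (Limit of the shared table).** In the setting of Corollary 2.2, suppose that any two agents with the same optimal action at a state $s$ have the same value of $\mathcal T^iW(s)$. Then, almost surely on $\mathcal E$, for every $s$ and every action $b$ that is optimal at $s$ for some agent,
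$$W(s)-45HC\zeta\ \le\ \liminf_n\bar\theta_n(s,b)\ \le\ \limsup_nV_n(s)\ \le\ W(s).$$

The additional hypothesis is automatic if $\omega=0$. It is also automatic if agents with different MDPs have different optimal actions at every state. In either case, all the agents' optimal actions end up tied at the game value (1), within $O(\zeta)$. This value does not depend on how many agents share each environment.

**Theorem 4 (Tightness).** In the setting of Corollary 2.2, the following hold almost surely on $\mathcal E$.

(a) Let $|\mathcal S|=1$ and $\mathcal A=[N]$ with $N\ge2$. Let $r^1(a)=\frac R2\mathbf 1\{a=1\}$, and $r^i(a)=(\frac R2+\omega)\mathbf 1\{a=i\}$ for $i\ge2$. Then
$$\liminf_T\mathrm{Reg}(T)\ge(1-1/N)\,\omega-8H\zeta.$$

(b) Let $\omega=\varepsilon=0$. Suppose there is a state $s$ with $|\mathcal B(s)|\ge2$ such that, for every $i$, $W$ has positive variance under $P^i(\cdot|s,b^i(s))$. Then there are $c,K_0>0$, depending only on the MDPs, such that for $K\ge K_0$,
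$$\liminf_T\mathrm{Reg}(T)\ge cK^{-1/2}.$$

On every instance covered by (b), the long-run regret is therefore $\Theta(K^{-1/2})$.

### 5.4 Proof Sketch: Protection, Restoration and Balance

*Protection.* An agent stops playing an action once its entry falls below that of the agent's preferred action. It therefore cannot push other agents' preferred entries much below its own. The possible excess is a martingale fluctuation of order $\alpha_n\sqrt K$, plus the effect of exploration. This is $\alpha_nZ_n$.

*Restoration.* By (1), a preferred entry with the largest deficit rises on average whenever it is played by an agent that prefers it. This gives the contraction in (3), whose strength $G_n$ can be of order $K$. Comparing $\sqrt K$ with $K$ gives a deficit of order $K^{-1/2}$.

*Balance.* By (4), regret beyond $\omega+(1-\gamma)D_n+O(\zeta)$ lowers the bounded quantity $\Theta_n$. A small deficit thus forces small regret. Small regret makes $G_n$ large on average, which keeps the deficit small.

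## 6 Example

Let $\mathcal S=\{0,1\}$ and $\mathcal A=[N]$ with $N\ge2$. Let all transitions be uniform, and let $r^i(s,a)=\frac R2(s+\mathbf 1\{a=i\})$. Then $\omega=0$, $\Delta=R/2$, $p=1/N$, $\tau=2$ and $\nu=1/2$. Since $W(1)-W(0)=R/2$, Theorem 4(b) applies.

Take decaying step-sizes. With $K=1$, frozen policies or any fixed Lipschitz operator, the long-run expected regret is at least $R/(4N)$. With greedy local improvement, the long-run regret on $\mathcal E$ is $\Theta(K^{-1/2})$, and the server learns $W$ up to $O(K^{-1/2})$. By comparison, every policy in the central MDP has value $W-(1-1/N)H/2$.

The symmetry is inessential: Proposition 1, Corollary 2.2 and Theorem 3 still apply after any sufficiently small perturbation of the rewards and kernels.

## 7 Conclusion

Under near-greedy improvement, arbitrarily small client drift is enough to select a different policy for each agent. The error floor of FedSARSA is then controlled by disagreement about values, and the server can learn a min–max value.

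The results have limits. They are tabular, use optimistic initialization, and need a conservatively large $K$. They concern behavior during training, so a single policy extracted from the server's table is not personalized. We prove no speedup in $N$, and methods with private memory can drive the regret to zero. The limit for large $\omega$ remains open.

# Appendix

## A Organization and Notation

Appendix B contains general lemmas, and Appendix C proves Theorem 1 and Proposition 1. Appendix D analyzes one agent during one round. Appendices E–H prove the remaining results in order.

We omit $n$ and $i$ when they are fixed, and put $h_n=\alpha_nK\le1$. A drawn action is *exploratory* if it lies in the set of Assumption 3. Step $k\in\{0,\dots,K-1\}$ is *regular* if $k\ge1$ and $a_k$ is not exploratory. Regularity of step $k$ is known before $s_{k+1}$ is drawn.

Let $J$ be one plus the number of exploratory actions among $a_1,\dots,a_K$. There are at most $J$ irregular steps, and
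$$\mathbb E_nJ\le1+\varepsilon K\le K\zeta.$$
Define
$$d(s,a)=r(s,a)+\gamma PV_n(s,a)-\bar\theta_n(s,a),\qquad\xi_k=\gamma\big(V_n(s_{k+1})-PV_n(s_k,a_k)\big),$$
$$M_k(s,a)=\sum_{j<k}\xi_j\mathbf 1\{(s_j,a_j)=(s,a)\},\qquad M_*=\max_{k\le K,\,s,\,a}|M_k(s,a)|.$$
The $\xi_k$ are martingale differences, bounded by $H$, with conditional variance at most $H^2/4$. By the definition of $A^i$,
$$d^i(s,a)=A^i(s,a)+\gamma P^i(V_n-W)(s,a)-\big(\bar\theta_n(s,a)-W(s)\big).\tag{6}$$

We use Doob's $L^2$ inequality, the convergence of $L^2$-bounded martingales, and the strong law for bounded martingale differences. We also use the maximal Azuma–Hoeffding inequality: if a martingale starts at zero and its increments lie in predictable intervals of deterministic lengths $\ell_n$, then its absolute value ever exceeds $x$ with probability at most $2\exp(-2x^2/\sum_n\ell_n^2)$. The one-sided version has no factor $2$ in front.

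## B Preliminary Lemmas

We first justify the remark after Assumption 1. Starting from $\{s\}$, repeatedly add every state from which all actions enter the current set with positive probability. If this stopped short of $\mathcal S$, some deterministic policy would keep the complement closed, contradicting irreducibility. Hence, under any policy, $s$ is reached within $|\mathcal S|$ steps with probability bounded away from zero. This gives a finite $\tau$.

**Lemma 1 (Visits).** Let Assumption 1 hold and let $K\ge4\tau$. Given the past, the number of visits of an agent to a state $s$ in a round has mean at least $K/(8\tau)$. It is less than $K/(16\tau)$ with probability at most $16\tau/K$.

*Proof.* Steps $1,\dots,K-1$ contain $m=\lfloor(K-1)/(2\tau)\rfloor\ge K/(4\tau)$ disjoint blocks of length $2\tau$. By Markov's inequality, each block contains a visit with conditional probability at least $1/2$. The number of visits therefore stochastically dominates $\mathrm{Bin}(m,1/2)$. This variable has mean $m/2$, and by Chebyshev's inequality it is below $m/4$ with probability at most $4/m$. ∎

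**Lemma 2 (Negative drift).** Let $(z_n)$ be bounded with $z_{n+1}-z_n\to0$. Let $\sum_n\chi_n$ converge, and let $q_n\ge0$ with $\sum_nq_n=\infty$. Suppose that, for all large $n$, $z_n>z$ implies $z_{n+1}\le z_n-q_n+\chi_n$. Then $\limsup_nz_n\le z$.

*Proof.* We have $z_n\le z$ infinitely often, since otherwise $z_n\to-\infty$. A late excursion above $z$ starts at height at most $z+o(1)$. During the excursion, $z_n$ gains at most a sum of consecutive $\chi_n$, which is $o(1)$. ∎

**Lemma 3 (Telescoping).** Let $\widetilde X_m=X_m+(\Theta_{m+1}-\Theta_m)/h_m$. Then $\widetilde X_m\in[-H,2H]$, and for $T=nK$,
$$\Big|\mathrm{Reg}(T)-\frac1n\sum_{m<n}\widetilde X_m\Big|\le\frac{|\mathcal S||\mathcal A|H}{\alpha_{n-1}T}.$$

*Proof.* The range follows from (2). The weights $w_m=1/h_m$ are nondecreasing, and
$$\sum_{m<n}w_m(\Theta_m-\Theta_{m+1})=\Big[w_0\Theta_0+\sum_{m=1}^{n-1}(w_m-w_{m-1})\Theta_m\Big]-w_{n-1}\Theta_n.$$
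The right side is a difference of two numbers in $[0,w_{n-1}|\mathcal S||\mathcal A|H]$. ∎

## C Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* We have $W\le\mathcal T^iW\le W+\omega$. The operator $\mathcal T^i$ is monotone and satisfies $\mathcal T^i(V+x)=\mathcal T^iV+\gamma x$ for constants $x$. Iterating it gives the bounds on $V^i_*$.

Since $\|W-H/2\|_\infty\le H/2$, we have $\|\mathcal T^iW-\mathcal T^jW\|_\infty\le R\epsilon_r+\gamma H\epsilon_p/2$. This bounds $\omega$.

If $\omega=0$, every $V^i_*$ equals $W$. Conversely, a common optimal value solves (1) and is fixed by every $\mathcal T^i$, so $\omega=0$. Finally, permuting actions does not change $\mathcal T^i$. ∎

*Proof of Proposition 1.* Fix round $m$ and let $\pi=\Gamma_m(\bar\theta_m)(\cdot|s^\circ)$. Let $a^i_*$ be agent $i$'s optimal action at $s^\circ$. By (2), for $0\le k<K$,
$$\mathbb E_m\,g^i(s^i_{k+1},a^i_{k+1})\ge\nu\Delta\big(1-\pi(a^i_*)-L_m(K-1)\alpha_mH\big).$$
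The last term is absent if the action is drawn from $\Gamma_m(\bar\theta_m)$, as it is when $K=1$. No action is optimal at $s^\circ$ for more than a fraction $1-p$ of the agents, so $\frac1N\sum_i\pi(a^i_*)\le1-p$.

Now average over $i,k,m$. This bounds the regret over times $1,\dots,T$, which differs from $\mathrm{Reg}(T)$ by at most $H/T$. ∎

## D Key Lemmas

**Lemma 4 (Expansion of a round).** We have $\mathbb E_nM_*\le H\sqrt K$, and for all $k,s,a$,
$$\big|\theta_k(s,a)-\bar\theta(s,a)-\alpha c_k(s,a)d(s,a)-\alpha M_k(s,a)\big|\le3\alpha HJ.\tag{7}$$
At every step,
$$\delta_k\le d(s_k,a_k)+\xi_k+2hH.\tag{8}$$
Moreover,
$$V(s_k)-\bar\theta(s_k,a_k)\le2hH\ \text{ at regular steps},\qquad0\le\sum_{k<K}\big(V(s_k)-\bar\theta(s_k,a_k)\big)\le3HJ.\tag{9}$$

*Proof.* Doob's inequality gives
$$\mathbb E_nM_*^2\le4\sum_{s,a}\mathbb E_nM_K(s,a)^2=4\sum_k\mathbb E_n\xi_k^2\le KH^2.$$

Write $\delta_k=d(s_k,a_k)+\xi_k+e_k$, where
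$$e_k=\gamma\big(\theta_k(s_{k+1},a_{k+1})-V(s_{k+1})\big)-\big(\theta_k(s_k,a_k)-\bar\theta(s_k,a_k)\big).$$
By (2), $e_k\le2hH$, which is (8). If $a_{k+1}$ is not exploratory, then $e_k\ge-(2k+1)\alpha H\ge-2hH$. Otherwise $e_k\ge-H-hH$. Since $Kh\le1$, we obtain $\sum_k|e_k|\le2H+HJ\le3HJ$. This proves (7).

At a regular step, $\theta_{k-1}(s_k,a_k)\ge\max_b\theta_{k-1}(s_k,b)-\alpha H$. Applying (2) to both sides gives the first part of (9). The regular steps thus contribute at most $2H$ to the sum, and the irregular steps at most $HJ$. ∎

**Lemma 5 (Protection).** For any state $s$ and any actions $a,b$,
$$\theta_K(s,a)\ge\min\Big\{\bar\theta(s,a),\ \min_{k\le K}\theta_k(s,b)\Big\}-\alpha H(J+2).$$

*Proof.* If no regular step plays $(s,a)$, that entry changes at most $J$ times. Otherwise, let $k\ge1$ be the last regular step that plays it. Then $\theta_{k-1}(s,a)\ge\theta_{k-1}(s,b)-\alpha H$. From that point the entry can change only at steps $k-1$ and $k$ and at no more than $J-1$ later irregular steps. Each change is at most $\alpha H$. ∎

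## E Proof of Theorem 2

**The deficit.** Since $V\ge W-D$ and $A^i(s,b^i(s))\ge0$, equation (6) gives
$$d^i(s,b^i(s))\ge W(s)-\gamma D-\bar\theta(s,b^i(s)).$$
Put $x=\alpha c^i_k(s,b^i(s))\in[0,1]$. By (7), for every $k\le K$,
$$\begin{aligned}\theta^i_k(s,b^i(s))&\ge(1-x)\,\bar\theta(s,b^i(s))+x\,(W(s)-\gamma D)-\alpha(M^i_*+3HJ^i)\\&\ge W(s)-D+x(1-\gamma)D-\alpha(M^i_*+3HJ^i).\end{aligned}\tag{10}$$

Fix any $b\in\mathcal B(s)$. Apply Lemma 5 to $b$, with $b^i(s)$ as the comparison action. Using (10) and $\bar\theta(s,b)\ge W(s)-D$, we get for every agent
$$\theta^i_K(s,b)\ge W(s)-D-\alpha(M^i_*+6HJ^i).\tag{11}$$

Average over agents, using (10) with $k=K$ for those with $b^i(s)=b$ and (11) for the others. With $Z_n=\frac1N\sum_i(M^i_*+6HJ^i)$, this gives
$$W(s)-\bar\theta_{n+1}(s,b)\le\big(1-\alpha(1-\gamma)G_n\big)D+\alpha Z_n.$$
The right side is nonnegative because $\alpha G_n\le1$, so (3) follows.

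The bounds $M^i_*\le HK$ and $J^i\le2K$ give $Z_n\le13HK$. Lemma 4 gives $\mathbb E_nZ_n\le H\sqrt K+6HK\zeta\le7HK\zeta$.

**The balance.** Fix an agent and put $u=V_*-V_n$, so that $|u|\le H$. Theorem 1 and $V_n\ge W-D_n$ give $u\le\omega/(1-\gamma)+D_n$. This is the claimed bound on $U_n$.

Since $Q_*=r+\gamma PV_*$,
$$d(s,a)=-g(s,a)+\big[u(s)-\gamma Pu(s,a)\big]+\big[V(s)-\bar\theta(s,a)\big].$$
Along the round, the first bracket satisfies
$$\mathbb E_n\sum_{k<K}\big[u(s_k)-\gamma Pu(s_k,a_k)\big]=\mathbb E_n\Big[(1-\gamma)\sum_{k<K}u(s_k)+\gamma\big(u(s_0)-u(s_K)\big)\Big].$$
The boundary term is at most $2H$ in absolute value. The second bracket is controlled by (9), and $\sum_k|e_k|\le3HJ$. Hence
$$\Big|\mathbb E_n\sum_{k<K}\big[\delta_k+g(s_k,a_k)-(1-\gamma)u(s_k)\big]\Big|\le8H\,\mathbb E_nJ\le8H(1+\varepsilon K).$$
Finally, $\Theta_{n+1}-\Theta_n=\frac\alpha N\sum_{i,k}\delta^i_k$. Averaging over agents and dividing by $K$ proves (4). ∎

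We record the consequence
$$\mathbb E_n\widetilde X_n\le\omega+(1-\gamma)D_n+8H\zeta.\tag{12}$$

## F Proofs of Corollaries 2.1 and 2.2

*Proof of Corollary 2.1.* Since $D_0=0$, inequality (3) gives $\mathbb ED_m\le7H\zeta\alpha T$ for $m\le n$. By (12) and Lemma 3,
$$\mathbb E\,\mathrm{Reg}(T)\le\omega+8H\zeta+7R\zeta\alpha T+\frac{|\mathcal S||\mathcal A|H}{\alpha T}.$$
Substituting the stated $\alpha$ proves the claim. ∎

*Proof of Corollary 2.2.* Put $B=15HC\zeta$. Since $C\ge|\mathcal S|$ and $\Delta\le H$, condition (5) implies
$$\max\{\omega,\ 3B,\ 8H\zeta\}\le\frac{\lambda\Delta}8,\qquad\frac{|\mathcal S|}K\le\frac\lambda8,\qquad K\ge4\tau,\qquad\zeta\le1.\tag{13}$$

**Step 1: preferred actions are optimal.** If $a$ is suboptimal for agent $i$ at $s$, Theorem 1 and (5) give
$$A^i(s,a)\le Q^i_*(s,a)-W(s)\le-\Delta+\frac\omega{1-\gamma}\le-\frac\Delta2.\tag{14}$$
Since $A^i(s,b^i(s))\ge0$, the action $b^i(s)$ is the optimal one.

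**Step 2: small regret gives restoration.** Let $F_n$ be the fraction of agents that visit some state fewer than $K/(16\tau)$ times in round $n$. The round contains at most $NKX_n/\Delta$ suboptimal plays. Therefore
$$\frac{G_n}K\ge\frac{p-F_n}{16\tau}-\frac{X_n}\Delta.$$
Lemma 1 gives $\mathbb E_nF_n\le16\tau|\mathcal S|/K$. Define
$$Y_n=\frac{G_n}K-\frac{\Theta_{n+1}-\Theta_n}{h_n\Delta},$$
so that $|Y_n|\le2H/\Delta$. By (12) and (13), whenever $D_n\le3B$,
$$\mathbb E_nY_n\ge\lambda-\frac{|\mathcal S|}K-\frac{\mathbb E_n\widetilde X_n}\Delta\ge\frac\lambda2.\tag{15}$$

**Step 3: the good event.** Let $\mathcal E$ be the event that, for all $n$,
$$\Big|\sum_{m<n}\alpha_m(Z_m-\mathbb E_mZ_m)\Big|\le\frac{H\zeta}2,\qquad\Big|\sum_{m<n}h_m(Y_m-\mathbb E_mY_m)\Big|\le\frac H{2\Delta}.$$
The increments lie in intervals of lengths $13Hh_m$ and $4Hh_m/\Delta$, and $\sum_mh_m^2=\kappa$. By Azuma–Hoeffding,
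$$\mathbb P(\mathcal E^c)\le2e^{-\zeta^2/(338\kappa)}+2e^{-1/(32\kappa)}\le4e^{-\zeta^2/(338\kappa)}.$$

**Step 4: induction over epochs.** Since $\sum_nh_n=\infty$ and $h_n\le1\le C$, we can partition the rounds into consecutive epochs $I$ with $C\le\sum_{n\in I}h_n\le2C$. On $\mathcal E$, every epoch satisfies
$$\sum_{n\in I}\alpha_nZ_n\le14HC\zeta+H\zeta\le B.$$

Suppose an epoch starts with deficit at most $2B$, as the first one does. By (3), the deficit stays at most $3B$ throughout the epoch. Hence (15) applies to all its rounds, and
$$\sum_{n\in I}\alpha_nG_n=\sum_{n\in I}h_nY_n+\frac1\Delta\sum_{n\in I}(\Theta_{n+1}-\Theta_n)\ge\frac{\lambda C}2-\frac H\Delta-\frac{|\mathcal S||\mathcal A|H}\Delta\ge\frac1{1-\gamma}.$$
Unrolling (3), the epoch ends with deficit at most $2B/e+B\le2B$. By induction, on $\mathcal E$,
$$\sup_nD_n\le3B=45HC\zeta,\qquad\sum_n\alpha_nG_n=\infty.\tag{16}$$

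**Step 5: the regret.** Since $8H\le4RC$, (12) and (16) give $\mathbb E_n\widetilde X_n\le\omega+49RC\zeta$ for all $n$ on $\mathcal E$. Lemma 3 and Azuma–Hoeffding for $\sum_m(\widetilde X_m-\mathbb E_m\widetilde X_m)$ give the finite-time bound. The strong law and $n\alpha_n\to\infty$ give the asymptotic bound, after removing a null set from $\mathcal E$. An incomplete last round changes the regret by at most $HK/T$. ∎

## G Proof of Theorem 3

The lower bound is (16). For the upper bound, put $o_n=\max_s(V_n(s)-W(s))_+$ and $\bar o=\limsup_no_n$. Suppose $\bar o>0$, and choose rationals $x,y>0$ with
$$\gamma\bar o<y-2x,\qquad y+x<\bar o.$$
The martingales below have increments $O(h_n)$, so they converge almost surely, simultaneously for all states and all rational $y$.

Fix a state $s$. Let agent $j$ attain the minimum in (1) at $s$, and set $b=b^j(s)$. Every agent $i$ with $b^i(s)=b$ has $A^i(s,b)=0$, by the hypothesis of the theorem. Every other agent has $A^i(s,b)<0$, by (14).

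**Step 1: the entry of $b$ is eventually low.** Let $z_n=\bar\theta_n(s,b)-W(s)$ and $\bar c_n=\frac1N\sum_ic^i_K(s,b)\ge G_n$. For large $n$, (6) gives $d^i(s,b)\le y-2x-z_n$ for all $i$. By (8),
$$z_{n+1}\le z_n+\alpha_n\bar c_n(y-2x-z_n)+\frac{\alpha_n}N\sum_iM^i_K(s,b)+2Hh_n^2.$$
The last two terms have convergent sums, and $\sum_n\alpha_n\bar c_n=\infty$ by (16). Lemma 2, with $q_n=x\alpha_n\bar c_n$, gives $\limsup_nz_n\le y-x$.

**Step 2: no other entry stays high.** Define
$$\Phi_n=\sum_a\big(\bar\theta_n(s,a)-W(s)-y\big)_+.$$
Consider a round that starts with
$$\gamma o_n\le y,\qquad z_n\le y,\qquad3h_nH<x/|\mathcal A|,\qquad\Phi_n>x.\tag{17}$$
Then $V_n(s)>W(s)+y+3h_nH$.

Call an action $a$ *high* if $\bar\theta_n(s,a)>W(s)+y+h_nH$. By (9), every regular step at $s$ plays a high action. By (2), high entries remain above $W(s)+y$ after aggregation, so their changes enter $\Phi$ linearly. The other entries at $s$ change only at irregular steps. Hence
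$$\Phi_{n+1}-\Phi_n\le\frac{\alpha_n}N\sum_i\Big(\sum_{k\text{ regular},\ s^i_k=s}\delta^i_k+HJ^i\Big).$$

For a high action $a$, (6) and (17) give $d^i(s,a)\le A^i(s,a)\le\omega$. The action $b$ is not high. So an agent with $b^i(s)=b$ plays suboptimally at every regular visit to $s$, and $d^i\le-\Delta/2$ at those visits by (14). Such agents form a fraction at least $p$ of the federation. Each has at least $K/(8\tau)-K\zeta$ regular visits in expectation, by Lemma 1.

Using (8), $Kh_n\le1$ and (13), we conclude that under (17),
$$\mathbb E_n\Phi_{n+1}-\Phi_n\le h_n\Big(\omega-\frac\Delta2\cdot\frac p{8\tau}+\frac\Delta2\zeta+\frac{2H}K+H\zeta\Big)\le h_n(\omega-\lambda\Delta+4H\zeta)\le-\frac{\lambda\Delta}2h_n.$$

The first three conditions in (17) hold for all large $n$. Lemma 2, with $\chi_n=\Phi_{n+1}-\mathbb E_n\Phi_{n+1}$, gives $\limsup_n\Phi_n\le x$. Thus $\limsup_n(V_n(s)-W(s))\le y+x$ for every $s$. This contradicts $y+x<\bar o$, so $\bar o=0$. ∎

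## H Proof of Theorem 4

Theorem 3 applies in both parts, so $o_n\to0$ almost surely on $\mathcal E$. By (4), Lemma 3 and the strong law, almost surely,
$$\mathrm{Reg}(nK)\ge\frac{1-\gamma}n\sum_{m<n}\mathbb E_mU_m-8H\Big(\frac1K+\varepsilon\Big)-o(1).\tag{18}$$

**Part (a).** Here $W=V^1_*=H/2$, and $V^i_*=W+\omega/(1-\gamma)$ for $i\ge2$. Hence $(1-\gamma)U_m\ge(1-1/N)\omega-o_m$, and (18) proves the claim.

**Part (b).** Below, $c_1,c_2,c_3>0$ depend only on the MDPs. Let $v^2>0$ be the smallest of the variances in the statement, and put $\rho_n=\|V_n-W\|_\infty$. For large $K$, Theorem 3 gives $\rho_n\le v/2$ for all large $n$. We first show that, for large $K$, every round with $\rho_n\le v/2$ satisfies
$$\mathbb E_nX_n+\rho_n\ge c_1K^{-1/2}.\tag{19}$$

At the start of the round, choose $b\in\mathcal B(s)$ with the largest entry $\bar\theta_n(s,b)$. Choose an agent whose optimal action $a$ at $s$ differs from $b$. Let $\beta\le NKX_n/\Delta$ be its number of suboptimal plays in the round. Since $\varepsilon=0$, we have $J=1$.

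This agent plays $(s,b)$ at most $\beta$ times, so $\theta_k(s,b)\ge\bar\theta(s,a)-\alpha H\beta$ for all $k$. Lemma 5 then gives
$$\theta_K(s,a)-\bar\theta(s,a)\ge-\alpha H(\beta+3).$$
Since $\omega=0$, we have $A(s,a)=0$. By (6), $d(s,a)\le2\rho_n+V(s)-\bar\theta(s,a)$, and so (9) gives $c_K(s,a)d(s,a)\le2K\rho_n+3H$. Write $M=M_K(s,a)$. Inserting both bounds in (7) yields
$$-M\le H\beta+2K\rho_n+9H.$$
The right side is nonnegative and $\mathbb E_nM=0$. Therefore
$$\tfrac12\mathbb E_n|M|\le H\,\mathbb E_n\beta+2K\rho_n+9H.\tag{20}$$

If $\mathbb E_n\beta>K/(16\tau)$, then (19) is immediate. Otherwise Lemma 1 gives $\mathbb E_nc_K(s,a)\ge K/(16\tau)$. Under $P(\cdot|s,a)$, the standard deviation of $V_n$ is at least $v-\rho_n\ge v/2$, so $\mathbb E_nM^2\ge c_2K$. Integrating the Azuma–Hoeffding tail gives $\mathbb E_nM^4\le16H^4K^2$. By Hölder's inequality,
$$\mathbb E_n|M|\ge\frac{(\mathbb E_nM^2)^{3/2}}{(\mathbb E_nM^4)^{1/2}}\ge c_3\sqrt K.$$
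Together with (20), this proves (19) for large $K$.

It remains to eliminate $\rho_n$. The function $W-V_n+o_n$ is nonnegative, and it is at least $\rho_n-o_n$ at a state where $|W-V_n|=\rho_n$. Since $V^i_*=W$ for all $i$, Lemma 1 gives
$$\mathbb E_nU_n\ge\frac{\rho_n}{8\tau}-2o_n.$$
Put $\bar\rho_n=\frac1n\sum_{m<n}\rho_m$. From (18), and from (19) with the strong law, we obtain
$$\mathrm{Reg}(nK)\ge\frac{1-\gamma}{8\tau}\bar\rho_n-\frac{8H}K-o(1),\qquad\mathrm{Reg}(nK)+\bar\rho_n\ge\frac{c_1}{\sqrt K}-o(1).$$
Eliminating $\bar\rho_n$ gives
$$\Big(1+\frac{8\tau}{1-\gamma}\Big)\liminf_T\mathrm{Reg}(T)\ge\frac{c_1}{\sqrt K}-\frac{64\tau H}{(1-\gamma)K}.$$
For large $K$, the right side is at least $c_1/(2\sqrt K)$. ∎
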